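\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{adxtheorem}{Theorem}
\newtheorem{adxlemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\*#1{\mathbf{#1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\J}{\mathcal{J}}
\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\De}{De}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\In}{In}

\title{Front-door Adjustment Sets by Plain Reachability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pearl's front-door (FD) criterion certifies that a set of mediators identifies a causal effect. Jeong, Tian, and Bareinboim proved that, in a diagram with $n$ nodes and $m$ edges, an FD set between two prescribed sets can be found in $O(n^3(n+m))$ time, and that all such sets can be listed with $O(n^4(n+m))$ delay. Wien\"obst, van der Zander, and Li\'skiewicz lowered these bounds to $O(n+m)$ and $O(n(n+m))$. We give a self-contained proof of these results from two short lemmas. The FD sets split into intervals, indexed by closed sets of one fixed directed graph, so finding an FD set is ordinary reachability. The same description improves the delay of listing to $O(n+m)$.
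\end{abstract}

\section{Introduction}

When an experiment cannot be run, the effect of treatments $\*X$ on outcomes $\*Y$ has to be inferred from observational data and from assumptions, which are often recorded in a causal diagram. Covariate adjustment is the usual method, but unmeasured confounding can defeat it. The \emph{front-door (FD) criterion} \cite{pearl} uses mediators instead. If a set $\*Z$ satisfies it and the observed distribution is positive, then
\begin{equation}\label{eq:fd}
P(\*y\mid do(\*x))=\sum_{\*z}P(\*z\mid\*x)\sum_{\*x'}P(\*y\mid\*x',\*z)P(\*x').
\end{equation}

A diagram may have several FD sets, and a set lying between two of them need not be one. Consider the following diagram, adapted from \cite[Fig.~1(iii)]{wzl}:
\begin{equation}\label{eq:example}
\begin{gathered}
X\to V_1\to V_2\to V_3\to Y,\qquad V_1\to V_4\to Y,\\
X\leftrightarrow Y,\qquad V_3\leftrightarrow Y,\qquad V_2\leftrightarrow V_4 .
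\end{gathered}
\end{equation}
Both $\{V_1\}$ and $\{V_1,V_2,V_4\}$ are FD sets. The set $\{V_1,V_2\}$ is not, because of the path $V_2\leftrightarrow V_4\to Y$. Whether one variable may be used thus depends on which others are used.

Jeong, Tian, and Bareinboim \cite[Theorems 1 and 2]{jtb} were the first to overcome this dependence. They showed that an FD set with $\*I\subseteq\*Z\subseteq\*R$ can be found, or shown not to exist, in $O(n^3(n+m))$ time, and that all such sets can be listed with $O(n^4(n+m))$ delay. Their proof analyzes a search that rebuilds a moral graph at each step. Wien\"obst, van der Zander, and Li\'skiewicz \cite{wzl} obtained $O(n+m)$ time and $O(n(n+m))$ delay, by the simplest earlier proof we know. It takes from \cite{jtb} the reduction to a largest candidate set and characterizes the unusable nodes recursively, through open walks over other unusable nodes. It then proves correct a variant of Bayes-Ball that postpones some visits and resumes them when a node turns out to be unusable. Simpler algorithms have recently been given \cite{zml,fhw} for two more permissive criteria \cite{wr,fhw}. These accept sets that Pearl's criterion rejects, even in diagrams with no FD set \cite[Example 2]{zml}, so they solve a different problem.

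This paper proves the theorems of \cite{jtb} with new procedures that meet the same specifications, for arbitrary sets $\*X,\*Y,\*I,\*R$ and with bidirected edges allowed. The contributions are the following.
\begin{enumerate}
\item We describe all FD sets by the closed sets of a directed graph that is fixed before the search begins. Reachability in this graph gives the largest FD set in $O(n+m)$ time. The proof works directly from the definition of $d$-separation. It needs no moralization, no Bayes-Ball, and no correctness proof for a special-purpose search.
\item We deduce that all FD sets can be listed with $O(n+m)$ delay, a bound that was thought to be out of reach in \cite{wzl}.
\end{enumerate}
All proofs are given in full in the Appendix.

\section{Preliminaries}

\noindent\textbf{Notation.}
Bold letters denote sets of nodes. The graphs $\G_{\overline{\*S}}$ and $\G_{\underline{\*S}}$ are obtained from $\G$ by deleting the edges into $\*S$ and the directed edges out of $\*S$, respectively. Directed paths may have length zero, so the ancestors $\An_\G(\*S)$ and the descendants $\De_\G(\*S)$ include $\*S$. An inner node of a path is a \emph{collider} if both its edges on the path point into it, and a \emph{non-collider} otherwise. A path is \emph{open given $\*S$} if no non-collider is in $\*S$ and every collider has a descendant in $\*S$. The set $\*S$ \emph{$d$-separates} two sets if no path between them is open given $\*S$.

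A path between $a$ and $b$ with no collider has the form
\begin{equation}\label{eq:trek}
a\leftarrow\cdots\leftarrow w\to\cdots\to b,
\end{equation}
where $w$ may be $a$ or $b$. Conversely, two directed paths from a common node to distinct nodes $a$ and $b$ contain a path of this form: start both at the last node of the first path that lies on the second.

\medskip
\noindent\textbf{The Front-door Criterion.}
A \emph{causal diagram} $\G$ has directed and bidirected edges and no directed cycle. Let $n$ and $m$ be its numbers of nodes and edges, and fix disjoint sets $\*X$ and $\*Y$. We state the criterion in the form in which it is tested in \cite{jtb,wzl}.

\begin{definition}[FD criterion \cite{pearl}]\label{def:fd}
A set $\*Z$ disjoint from $\*X\cup\*Y$ is an \emph{FD set} if
\begin{enumerate}
\item every directed path from $\*X$ to $\*Y$ meets $\*Z$,
\item the empty set $d$-separates $\*X$ and $\*Z$ in $\G_{\underline{\*X}}$, and
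\item $\*X$ $d$-separates $\*Z$ and $\*Y$ in $\G_{\underline{\*Z}}$.
\end{enumerate}
Given sets $\*I$ and $\*R$, a \emph{solution} is an FD set with $\*I\subseteq\*Z\subseteq\*R$.
\end{definition}

\noindent\textbf{Conventions.}
We replace each edge $a\leftrightarrow b$ by $a\leftarrow L\to b$, where $L$ is a new node outside $\*R$. Among the original nodes, this preserves ancestry, paths, and their colliders in each graph of Definition~\ref{def:fd}, so the solutions do not change. From now on, $\G$ is therefore a directed acyclic graph of size $O(n+m)$.

Put $\HH=\G_{\overline{\*X}}$. \emph{Without a subscript, $\An$ and $\De$ refer to $\HH$.} We write $\partial\*W$ for the set of nodes outside $\*W$ that have an edge of $\HH$ into $\*W$.

\section{Finding A Front-door Adjustment Set}

The procedure \textsc{FindFD} (Alg.~\ref{alg:find}) has three steps. It discards the nodes that violate condition 2, searches an auxiliary graph $\D$ from $\*Y$, and discards the descendants of the nodes reached.

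\begin{algorithm}[ht]
\caption{\textsc{FindFD}$(\G,\*X,\*Y,\*I,\*R)$}\label{alg:find}
\begin{algorithmic}[1]
\State \textbf{Step 1:} $\*C\gets\*R\setminus\bigl(\*Y\cup\De_{\G_{\underline{\*X}}}(\An_\G(\*X))\bigr)$
\State \textbf{Step 2:} build $\D$ and $\*B$ (Definition~\ref{def:closure}); $\*W_0\gets$ the nodes reachable from $\*Y$ in $\D$
\State \textbf{Step 3:} \textbf{if} $\*I\subseteq\*C$ and $\*W_0\cap\*B=\emptyset$ \textbf{then return} $\*C\setminus\De(\*W_0)$ \textbf{else return} $\perp$
\end{algorithmic}
\end{algorithm}

\subsection*{Step 1 of \textsc{FindFD}}

The set $\*C$ of \emph{candidates} is the one computed in the first step of \cite{jtb,wzl}.

\begin{example}\label{ex:one}
In diagram \eqref{eq:example}, take $\*I=\emptyset$ and $\*R=\{V_1,V_2,V_3,V_4\}$. Let $L_1,L_2,L_3$ replace the bidirected edges, in the order displayed. Then $\An_\G(X)=\{X,L_1\}$. The descendants of this set in $\G_{\underline X}$ are $X,L_1,Y$, so $\*C=\*R$.
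\end{example}

For a set of candidates, colliders can be ignored in condition 3, because an open path from a candidate to a collider would already violate condition 2. This fact is implicit in the search of \cite{wzl}, and a related path argument appears in \cite[Proposition 4]{zml}. It lets us express the whole criterion by directed paths. Define
\[
\*W_{\*Z}=\{v:\text{some directed path in $\HH$ from $v$ to $\*Y$ contains no node of $\*Z$}\}.
\]

\begin{lemma}[Directed form of the criterion]\label{lem:directed}
A set $\*Z\subseteq\*R$ is an FD set if and only if $\*Z\subseteq\*C$ and $\De(\*W_{\*Z})\cap(\*X\cup\*Z)=\emptyset$.
\end{lemma}

\subsection*{Step 2 of \textsc{FindFD}}

The main idea is to look for $\*W_{\*Z}$ instead of $\*Z$. For an FD set, membership in $\*W_{\*Z}$ spreads along single edges by two rules that do not mention $\*Z$. It spreads to any parent that is not a candidate, since that parent cannot be in $\*Z$. It also spreads to any child that is an ancestor of $\*Y$, since by Lemma~\ref{lem:directed} no descendant of $\*W_{\*Z}$ is in $\*Z$. The following graph records these rules.

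\begin{definition}[Closure graph]\label{def:closure}
Let $\*A=\An(\*Y)$ and $\*B=\*A\cap\An(\*X\cup\*I)$. The \emph{closure graph} $\D$ has node set $\*A$. It contains each edge $u\to v$ of $\HH$ within $\*A$, together with the reverse edge $v\to u$ whenever $u\notin\*C$. A set $\*W\subseteq\*A$ is \emph{closed} if no edge of $\D$ leaves it. It is \emph{feasible} if it is closed, contains $\*Y$, and is disjoint from $\*B$.
\end{definition}

\begin{example}\label{ex:two}
In Example~\ref{ex:one}, the set $\*A$ contains every node and $\*B=\{X\}$. The edges of $\HH$ out of $X,L_1,L_2,L_3$ become two-way. There are two feasible sets, $\*W_0=\{Y,L_1,L_2,V_3\}$ and $\*W_1=\*W_0\cup\{V_2,L_3,V_4\}$.
\end{example}

No further rule is needed: each feasible set equals $\*W_{\*Z}$ for a whole interval of solutions $\*Z$.

\begin{lemma}[Partition into intervals]\label{lem:intervals}
Suppose $\*I\subseteq\*C$. As $\*W$ ranges over the feasible sets, the intervals
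\[
\J(\*W)=\{\*Z:\ \*I\cup\partial\*W\subseteq\*Z\subseteq\*C\setminus\De(\*W)\}
\]
are nonempty and partition the set of solutions.
\end{lemma}

\subsection*{Step 3 of \textsc{FindFD}}

The set $\*W_0$ is the smallest closed set containing $\*Y$, so it is feasible if any set is. The algorithm returns the top of its interval.

\begin{example}
In Example~\ref{ex:two}, $\J(\*W_0)$ consists of $\{V_2,V_4\}$ and $\{V_1,V_2,V_4\}$, and $\J(\*W_1)$ consists of $\{V_1\}$ alone. These are all the solutions, and \textsc{FindFD} returns $\{V_1,V_2,V_4\}$.
\end{example}

\begin{theorem}[Correctness of \textsc{FindFD}]\label{thm:find}
Let $\G$ be a causal diagram, $\*X,\*Y$ disjoint sets of nodes, and $\*I,\*R$ sets of nodes. In $O(n+m)$ time, \textsc{FindFD} returns an FD set $\*Z$ with $\*I\subseteq\*Z\subseteq\*R$ if there is one, and $\perp$ otherwise. The returned set contains every other such set.
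\end{theorem}

\section{Enumerating Front-door Adjustment Sets}

There may be exponentially many solutions, so a listing algorithm is measured by its \emph{delay}. This is the longest time it spends before the first output, between two outputs, or before halting after the last.

By Lemma~\ref{lem:intervals}, it suffices to list the feasible sets and run through the interval of each. Listing closed sets of a directed graph, or equivalently ideals of a partial order, is a classical task \cite{pq,steiner}, and \textsc{ListFD} (Alg.~\ref{alg:list}) uses the standard device of including or excluding one node. Here $\Out(\*S)$ is the set of nodes reachable from $\*S$ in $\D$, and $\In(\*S)$ is the set of nodes from which $\*S$ is reachable in $\D$.

\begin{algorithm}[ht]
\caption{\textsc{ListFD}$(\G,\*X,\*Y,\*I,\*R)$}\label{alg:list}
\begin{algorithmic}[1]
\State \textbf{if} \textsc{FindFD}$(\G,\*X,\*Y,\*I,\*R)\neq{\perp}$ \textbf{then} \textsc{Branch}$(\Out(\*Y),\In(\*B))$
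\Function{Branch}{$\*W,\*N$}
  \If{$\*W\cup\*N=\*A$}
    \State output every member of $\J(\*W)$
  \Else
    \State $v\gets$ the first node of $\*A\setminus(\*W\cup\*N)$ in a fixed order
    \State \textsc{Branch}$(\*W\cup\Out(v),\ \*N)$
    \State \textsc{Branch}$(\*W,\ \*N\cup\In(v))$
  \EndIf
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{example}
In Example~\ref{ex:two}, the first call has $\*W=\*W_0$ and $\*N=\{X,V_1\}$. The remaining nodes $V_2,L_3,V_4$ are reachable from one another. Including any one of them gives the leaf $\*W_1$, and excluding it gives the leaf $\*W_0$.
\end{example}

The listing algorithms of \cite{jtb,wzl} follow \cite{zlt}: they branch on membership in $\*Z$ and solve a new finding problem at each call. When we branch on membership in $\*W$, both branches always contain a solution. No test is needed, and an entire path from the root to a leaf costs as much as one graph search.

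\begin{theorem}[Correctness of \textsc{ListFD}]\label{thm:list}
Let $\G$ be a causal diagram, $\*X,\*Y$ disjoint sets of nodes, and $\*I,\*R$ sets of nodes. \textsc{ListFD} outputs exactly the FD sets $\*Z$ with $\*I\subseteq\*Z\subseteq\*R$, each once, with $O(n+m)$ delay.
\end{theorem}

\section{Discussion and Conclusions}

Our results concern Pearl's criterion in a fully specified diagram. That criterion is sufficient but not necessary for \eqref{eq:fd}; see \cite{wr,fhw} for weaker conditions and \cite{zml} for equivalence classes of diagrams. We make no claim about the delay achievable in those settings.

The use of reachability for causal problems is well established. It is developed systematically, by means of rule tables, in \cite{cifly}, which counts the search of \cite{wzl} among its precursors. We also recall, without having confirmed it, that a rule-table implementation of that search tests for ancestors of $\*Y$ in place of postponing visits. We therefore claim no priority for the use of $\An(\*Y)$ in Alg.~\ref{alg:find}.

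What we believe to be new is the partition in Lemma~\ref{lem:intervals}, the proof it gives, and the linear delay. The earlier proofs decide which variables can belong to $\*Z$, and must track how these decisions depend on one another. For $\*W_{\*Z}$, each dependence is a single edge of a fixed graph, and both theorems reduce to elementary facts about closed sets.

\appendix
\section{Appendix}

\begin{adxlemma}[Directed form of the criterion]
A set $\*Z\subseteq\*R$ is an FD set if and only if $\*Z\subseteq\*C$ and $\De(\*W_{\*Z})\cap(\*X\cup\*Z)=\emptyset$.
\end{adxlemma}

\begin{proof}
\emph{Condition 2.} A directed path to $\*X$ can be stopped at its first node in $\*X$, so $\*X$ has the same ancestors in $\G$ and in $\G_{\underline{\*X}}$. By \eqref{eq:trek} and its converse, $\De_{\G_{\underline{\*X}}}(\An_\G(\*X))$ consists of $\*X$ and the nodes joined to $\*X$ by a collider-free path in $\G_{\underline{\*X}}$. Hence $\*Z$ avoids $\*X\cup\*Y$ and satisfies condition 2 exactly when $\*Z\subseteq\*C$. Assume this from now on.

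\emph{Condition 1.} A directed path from $\*X$ to $\*Y$ lies in $\HH$ from its last node in $\*X$ onward. So condition 1 says that $\*W_{\*Z}$ avoids $\*X$. As no edge of $\HH$ enters $\*X$, this is the same as $\De(\*W_{\*Z})\cap\*X=\emptyset$. Assume this too.

\emph{Condition 3.} We show that it fails exactly when $\De(\*W_{\*Z})$ meets $\*Z$.

Suppose some $w\in\*W_{\*Z}$ has a directed path in $\HH$ to $\*Z$, and stop the path at its first node in $\*Z$. There is also a directed path in $\HH$ from $w$ to $\*Y$ that avoids $\*Z$. Both paths lie in $\G_{\underline{\*Z}}$, and both avoid $\*X$ because they lie in $\De(\*W_{\*Z})$. They contain a collider-free path between $\*Z$ and $\*Y$, which is open given $\*X$. So condition 3 fails.

Conversely, let $\pi$ be a path in $\G_{\underline{\*Z}}$ from $z\in\*Z$ to $y\in\*Y$ that is open given $\*X$. Let $c$ be its first collider, or $y$ if it has none. Then $\pi$ begins
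\[
z\leftarrow\cdots\leftarrow w\to\cdots\to c,
\]
and no node before $c$ is in $\*X$. If $c$ is a collider, then $w\neq c$, so the path $w\to\cdots\to z$ lies in $\G_{\underline{\*X}}$. Also $c$, and hence $w$, is in $\An_\G(\*X)$. This contradicts $z\in\*C$. Thus $c=y$, so $\pi$ avoids $\*X$ and lies in $\HH$. The path $w\to\cdots\to y$ avoids $\*Z$, since $y\notin\*Z$ and no edge of $\G_{\underline{\*Z}}$ leaves a node of $\*Z$. Therefore $w\in\*W_{\*Z}$ and $z\in\De(\*W_{\*Z})$.
\end{proof}

\begin{adxlemma}[Partition into intervals]
Suppose $\*I\subseteq\*C$. As $\*W$ ranges over the feasible sets, the intervals $\J(\*W)=\{\*Z:\*I\cup\partial\*W\subseteq\*Z\subseteq\*C\setminus\De(\*W)\}$ are nonempty and partition the set of solutions.
\end{adxlemma}

\begin{proof}
A directed path of $\HH$ that ends in $\*A$ lies entirely in $\*A$. Considering the original and the reverse edges of $\D$ in turn, we see that $\*W\subseteq\*A$ is closed if and only if
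\begin{equation}\label{eq:closed}
\De(\*W)\cap\*A=\*W\qquad\text{and}\qquad\partial\*W\subseteq\*C.
\end{equation}

\emph{Every solution lies in an interval.} Let $\*Z$ be a solution and put $\*W=\*W_{\*Z}$, so that $\*Y\subseteq\*W\subseteq\*A$. By Lemma~\ref{lem:directed}, $\*Z\subseteq\*C\setminus\De(\*W)$ and $\De(\*W)$ avoids $\*X\cup\*I$. In particular, $\*W$ avoids $\*B$. A node outside $\*Z$ with an edge of $\HH$ into $\*W$ is itself in $\*W$, so $\partial\*W\subseteq\*Z\subseteq\*C$. A node of $\De(\*W)\cap\*A$ has a directed path in $\HH$ to $\*Y$. This path stays in $\De(\*W)$ and so avoids $\*Z$, which puts the node in $\*W$. Thus \eqref{eq:closed} holds, $\*W$ is feasible, and $\*Z\in\J(\*W)$.

\emph{Every interval is nonempty.} Let $\*W$ be feasible. Since $\*W$ avoids $\*B$, the set $\De(\*W)$ avoids $\*X\cup\*I$. Since $\partial\*W\subseteq\*A\setminus\*W$, \eqref{eq:closed} gives $\partial\*W\subseteq\*C\setminus\De(\*W)$. Together with $\*I\subseteq\*C$, this yields $\*I\cup\partial\*W\subseteq\*C\setminus\De(\*W)$.

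\emph{The intervals are disjoint and contain only solutions.} Let $\*W$ be feasible and $\*Z\in\J(\*W)$. Each node of $\*W$ has a directed path in $\HH$ to $\*Y$, which stays in $\De(\*W)$ and so avoids $\*Z$. Each directed path in $\HH$ from outside $\*W$ to $\*Y\subseteq\*W$ meets $\partial\*W\subseteq\*Z$. Hence $\*W=\*W_{\*Z}$, so $\*Z$ determines $\*W$. Moreover $\*I\subseteq\*Z\subseteq\*C$ and $\De(\*W)$ avoids $\*X\cup\*Z$, so $\*Z$ is a solution by Lemma~\ref{lem:directed}.
\end{proof}

\begin{adxtheorem}[Correctness of \textsc{FindFD}]
In $O(n+m)$ time, \textsc{FindFD} returns a solution containing every solution, or $\perp$ if there is no solution.
\end{adxtheorem}

\begin{proof}
If $\*I\not\subseteq\*C$, there is no solution by Lemma~\ref{lem:directed}. Otherwise Lemma~\ref{lem:intervals} applies. The set $\*W_0$ is closed and is contained in every feasible set. If it meets $\*B$, there is no feasible set and hence no solution. If not, it is feasible, and the top $\*C\setminus\De(\*W_0)$ of its nonempty interval is a solution. This solution contains $\*C\setminus\De(\*W)$ for every feasible $\*W$, and hence every solution. The sets $\*C$, $\*A$, $\*B$, $\*W_0$, and $\De(\*W_0)$ are computed by a constant number of ordinary searches, in graphs that are built in $O(n+m)$ time.
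\end{proof}

\begin{adxtheorem}[Correctness of \textsc{ListFD}]
\textsc{ListFD} outputs exactly the solutions, each once, with $O(n+m)$ delay.
\end{adxtheorem}

\begin{proof}
By Theorem~\ref{thm:find}, we may assume that a solution exists. Every call of \textsc{Branch} satisfies
\[
\Out(\*W)=\*W,\qquad\In(\*N)=\*N,\qquad\*W\cap\*N=\emptyset.
\]
This holds at the first call because $\*B$ is not reachable from $\*Y$ in $\D$. It is preserved because a node $v\notin\*W\cup\*N$ can neither reach $\*N$ nor be reached from $\*W$.

Associate with a call the closed sets $\*S$ such that $\*W\subseteq\*S\subseteq\*A\setminus\*N$. For the first call, these are the feasible sets. A closed set containing $v$ contains $\Out(v)$, and a closed set omitting $v$ avoids $\In(v)$. So the sets of a call are partitioned between its two children. At a leaf of the recursion, the only such set is $\*W$. Thus the leaves correspond one-to-one to the feasible sets, and Lemma~\ref{lem:intervals} shows that the output is as claimed.

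For the delay, store $\*W$ and $\*N$ as marks on the nodes, and undo the new marks when a call returns. Since $\Out(\*W)=\*W$ and $\In(\*N)=\*N$, the search from $v$ need not continue through marked nodes. It therefore costs $O(1+\deg_{\D}u)$ for each newly marked node $u$. To choose $v$, or to detect a leaf, scan the fixed order from just after the parent call's choice; all earlier nodes are marked. Along a path from the root to a leaf, each node is marked at most once and scanned at most once. Descending or ascending the whole path thus takes $O(n+m)$ time. Reaching the first leaf, passing to the next leaf, and halting each take at most one ascent and one descent.

At a leaf, the two ends of $\J(\*W)$ are computed in $O(n+m)$ time. A binary counter over their difference then produces each member in $O(n)$ time. Every leaf has at least one output by Lemma~\ref{lem:intervals}, so the delay is $O(n+m)$.
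\end{proof}

\end{document}
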